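\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\lf}{\underline{f}}
\newcommand{\uf}{\overline{f}}
\newcommand{\HB}{H^{[\,]}}

\begin{document}

\title{Bracketing Entropy of Monotonic Functions under Non-atomic Measures, and a Density for Which the Gao--Wellner Logarithm Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a lower bound for the $L^p(Q)$ bracketing entropy of bounded increasing functions on $[0,1]^d$ that is sharp for every non-atomic probability measure $Q$, up to factors in the radius and in the entropy that do not depend on $d$ or $Q$. For each $d\ge2$ we then construct a density, unbounded but integrable to every power, under which the upper bounds that Gao and Wellner proved for Lebesgue measure give the exact order of both metric and bracketing entropy for every $p\ge 1$. This includes the factor $(\log 1/\eps)^d$ at $p=d/(d-1)$. We also find all the ways in which a finite bracketing entropy exponent can depend on $p$. For $d=2$, the minimax squared Hellinger risk of bounded block decreasing densities with respect to our example has order $n^{-1/2}\log n$, and the MLE attains it.
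\end{abstract}

\section{Introduction}

Monotonicity is a basic shape constraint in nonparametric statistics, and the accuracy with which a monotonic function can be estimated is governed by entropy. Order $[0,1]^d$ coordinatewise, and let $\cM_d$ be the class of non-decreasing Borel functions from $[0,1]^d$ to $[0,1]$. For a probability measure $Q$ and $1\le p<\infty$, write $\|\cdot\|_p$ for the norm of $L^p(Q)$, and put
$$
H_p(\eps)=\log N(\eps,\cM_d,\|\cdot\|_p),\qquad
\HB_p(\eps)=\log N_{[\,]}(\eps,\cM_d,\|\cdot\|_p).
$$
Here $N$ is the least number of balls of radius $\eps$ that cover $\cM_d$, and $N_{[\,]}$ is the least number of brackets $[\lf,\uf]=\{f:\lf\le f\le\uf\}$, with Borel endpoints and $\|\uf-\lf\|_p\le\eps$, that cover it. For real $D>1$ let
$$
\Psi_{D,p}(\eps)=\begin{cases}
\eps^{-D},&p<D/(D-1),\\
\eps^{-D}(\log 1/\eps)^D,&p=D/(D-1),\\
\eps^{-(D-1)p},&p>D/(D-1).
\end{cases}
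$$
When $Q$ is Lebesgue measure $\lambda$ and $d\ge2$, Gao and Wellner \cite{GW} proved that for small $\eps$,
\begin{equation}\label{GW}
c\,\eps^{-\max\{d,(d-1)p\}}\le H_p(\eps)\le\HB_p(\eps)\le C\,\Psi_{d,p}(\eps).
\end{equation}
(They write the power of the logarithm as $1+d/p$. They also allow either direction of monotonicity in each variable, which makes no difference for $\lambda$. We fix the direction.)

There are two natural ways to try to improve (\ref{GW}). One is to remove the logarithm, as they conjectured to be possible. The other is to free the result from Lebesgue measure, since for $d=1$ the bound $C/\eps$ holds for every $Q$ \cite[Theorem 2.7.5]{VW}. We determine how far the second extension goes, and show that in that generality the logarithm cannot be reduced at all.

Let $\Pi_t$ be a Poisson process with intensity $tQ$, and let $w(t)$ be the expected size of its largest antichain (set of pairwise incomparable points). Give the points $x\in\Pi_t$ independent weights $\gamma_x$ with $\Pr(\gamma_x\le s)=s^p$, $0\le s\le1$. Call $S\subset\Pi_t$ \emph{admissible} if every chain in $S$ has total weight at most $1$, and define
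$$
W_p(t)=E\max\{|S|:S\subset\Pi_t\text{ is admissible}\}.
$$
Thus $w(t)\le W_p(t)\le t$. Our first result says that admissible sets always give the best possible lower bound.

\begin{theorem}\label{main}
Let $d\ge1$, $1\le p<\infty$, and let $Q$ be a non-atomic probability measure on $[0,1]^d$. For $t>0$ put $\eps_t=(W_p(t)/t)^{1/p}$. Then
$$
\HB_p(\eps_t/2)\ge\tfrac16\,W_p(t),\qquad
\HB_p(22\,\eps_t)\le61(p+2)\,W_p(t).
$$
\end{theorem}

The radius $\eps_t$ is continuous in $t$ and tends to $1$ as $t\to0$. So either it takes every value in $(0,1)$, or it stays away from $0$, in which case $\HB_p(\eps)=\infty$ for small $\eps$. From Theorem \ref{main} we obtain the exact range of validity of the upper bound in (\ref{GW}).

\begin{theorem}\label{range}
Let $Q$ be a non-atomic probability measure on $[0,1]^d$ and let $D>1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $w(t)=O(t^{1-1/D})$ as $t\to\infty$.
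\item[(ii)] As $\delta\to0$, the Borel upper sets can be covered by $\exp(O(\delta^{1-D}))$ brackets $\{A:A^-\subset A\subset A^+\}$ with $Q(A^+\setminus A^-)\le\delta$.
\item[(iii)] $\HB_p(\eps)=O(\Psi_{D,p}(\eps))$ as $\eps\to0$, for every $1\le p<\infty$.
\end{enumerate}
\end{theorem}

Our main example shows that one measure, not far from $\lambda$, attains all of these bounds.

\begin{theorem}\label{example}
For each $d\ge2$ there is a probability density $q$ on $[0,1]^d$, with $q\ge1/2$ and $\int q^a\,d\lambda<\infty$ for all $a<\infty$, such that under $dQ=q\,d\lambda$,
$$
c\,\Psi_{d,p}(\eps)\le H_p(\eps)\le\HB_p(\eps)\le C\,\Psi_{d,p}(\eps)
$$
for every $1\le p<\infty$ and all small $\eps$. The constants depend only on $d$ and $p$.
\end{theorem}

\begin{remark}
The density $q$ is unbounded, and we make no claim about the conjecture for $\lambda$ itself. (A bounded density can produce the logarithm only if $\lambda$ does.) The example does show that no argument using only the entropy of the level sets can remove the logarithm. This exposes a gap in the convex hull proof of \cite[Theorem 4.1]{GW}; see Remark \ref{gap}.
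\end{remark}

We next ask how much of the phase transition in (\ref{GW}) is forced by monotonicity alone. Let
$$
\alpha_Q(p)=\limsup_{\eps\to0}\frac{\log\HB_p(\eps)}{\log 1/\eps}.
$$
For non-atomic $Q$ this is at least $1$.

\begin{theorem}\label{class}
For a function $\alpha:[1,\infty)\to[1,\infty)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\alpha=\alpha_Q$ for some $d$ and some non-atomic probability measure $Q$ on $[0,1]^d$.
\item[(ii)] Either $\alpha\equiv1$, or $\beta(\theta)=1/\alpha(1/\theta)$ is concave and non-decreasing on $(0,1]$ and there is $D>1$ with $\alpha(p)=(D-1)p$ for all $p\ge D/(D-1)$.
\item[(iii)] There is a probability measure on $[0,1]^2$ with uniform marginals under which both $H_p(\eps)$ and $\HB_p(\eps)$ equal $\eps^{-\alpha(p)+o(1)}$ for every $p$.
\end{enumerate}
\end{theorem}

Thus the linear regime for large $p$ is universal when $1\not\equiv\alpha_Q<\infty$. Below it there may be no transition, or infinitely many.

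The link between antichains in a sample and the complexity of upper sets is classical; see Steele \cite{St}. Brightwell \cite{Br} showed that under $\lambda$ the largest antichain among $n$ points has size of order $n^{1-1/d}$, and Henzi, Ziegel and Gneiting \cite{HZG} use a polynomial bound on antichains as a condition for consistency. Rudelson and Vershynin \cite{RV} showed, under a regularity assumption, that the supremum over all measures of the metric entropy of a class is equivalent to its shattering dimension. For $\cM_d$ with $d\ge2$ both are infinite. Theorem \ref{main} is an analogue for brackets and a single measure. Its upper bound uses a greedy encoding in the spirit of Kleitman and Winston \cite{KW} and of searching in partial orders \cite{LS}. For abstract convex hulls, Gao \cite{G} and Creutzig and Steinwart \cite{CS} showed that a logarithm is needed at the critical exponent. Theorem \ref{example} produces that phenomenon with the full class $\cM_d$.

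Sections 2 and 3 prove Theorems \ref{main} and \ref{range}. Section 4 constructs the density $q$, and Section 5 proves Theorem \ref{class}. Section 6 applies the example to block decreasing densities. Below, $c$ and $C$ are positive constants that may depend on $d$, $p$, $Q$ and the density bound $B$ of Section 6, and $\asymp$ means equality up to such constants. We also use $w$ and $W_p$ for finite measures. Both are countably subadditive in the measure.

\section{Lower bound}

\begin{proposition}\label{lower}
If $Q$ is non-atomic, then for all $t,\eps>0$,
$$
\HB_p(\eps)\ge W_p(t)\log2-t\eps^p.
$$
\end{proposition}

\begin{proof}
The points of $\Pi_t$ are almost surely distinct. Let $S$ be a largest admissible set. For $x\in S$, let $a_x$ be the largest total weight of a chain in $S\setminus\{x\}$ lying below $x$, the empty chain included. Then $0\le a_x\le1-\gamma_x$, and $a_x+\gamma_x\le a_y$ for distinct $x\le y$ in $S$. For $\sigma\in\{0,1\}^S$ define
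$$
f_\sigma(y)=\max\{a_x+\sigma_x\gamma_x:x\in S,\ x\le y\},\qquad\max\emptyset=0.
$$
Then $f_\sigma\in\cM_d$, and $f_\sigma(x)=a_x+\sigma_x\gamma_x$ for $x\in S$.

Fix a non-random cover of $\cM_d$ by $\eps$-brackets $[\lf_k,\uf_k]$, $1\le k\le N$. Let $M_k$ be the number of $x\in\Pi_t$ with $\gamma_x\le\uf_k(x)-\lf_k(x)$. If $f_\sigma$ and $f_\tau$ both lie in the $k$th bracket, then $\sigma$ and $\tau$ can differ only at these points. Hence $2^{|S|}\le\sum_k2^{M_k}$. Each $M_k$ is Poisson with mean at most $t\eps^p$, so $E2^{M_k}\le\exp(t\eps^p)$. By Jensen's inequality, $2^{W_p(t)}\le N\exp(t\eps^p)$.
\end{proof}

Since $\log2-2^{-p}>1/6$, the choice $\eps=\eps_t/2$ gives the first half of Theorem \ref{main}.

For the metric entropy of our examples we use the usual Varshamov--Gilbert argument. Write $|\sigma-\tau|$ for Hamming distance.

\begin{lemma}\label{VG}
There are at least $e^{R/8}$ points in $\{0,1\}^R$ at mutual distances at least $R/4$. Consequently, if functions $f_\sigma\in\cM_d$, $\sigma\in\{0,1\}^R$, satisfy $\|f_\sigma-f_\tau\|_p^p\ge\eta|\sigma-\tau|$, then $H_p((\eta R)^{1/p}/9)\ge R/8$.
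\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $R/4$ has at most $2^Re^{-R/8}$ points, so a maximal separated set is large enough. The corresponding functions are at least $(\eta R)^{1/p}/4$ apart.
\end{proof}

\section{Upper bound}

The second half of Theorem \ref{main} is the following.

\begin{proposition}\label{upper}
Let $Q$ be a non-atomic probability measure. If $W_p(t)\le t(\eps/22)^p$, then $\HB_p(\eps)\le61(p+2)W_p(t)$.
\end{proposition}

\subsection{Construction}

All our brackets have endpoints $\lf\le\uf$ in $\cM_d$. For such a bracket put
$$
g=\uf-\lf,\qquad s=(\lf+\uf)/2,\qquad V=\int g^p\,dQ.
$$
Given a point $x$, let $\lf_x$ equal $\max\{\lf,s(x)\}$ on $\{y:y\ge x\}$ and $\lf$ elsewhere. Let $\uf_x$ equal $\min\{\uf,s(x)\}$ on $\{y:y\le x\}$ and $\uf$ elsewhere. Both functions belong to $\cM_d\cap[\lf,\uf]$. Any $f\in\cM_d\cap[\lf,\uf]$ lies in $[\lf_x,\uf]$ if $f(x)\ge s(x)$, and in $[\lf,\uf_x]$ otherwise.

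Replacing $[\lf,\uf]$ by these two brackets is called a \emph{$t$-split} if each of them has a value of $V$ that is smaller by at least $4^{p-1}/t$. A bracket that has no $t$-split is \emph{$t$-stable}.

Put $t_j=2^{-j}t$ and choose $J\ge0$ with $t_J<1$. The bracket $[0,1]$ has $V=1$, so it is $t_J$-stable. Starting from it, for $j=J-1,\dots,0$ in turn, perform $t_j$-splits until all brackets are $t_j$-stable. Each stage terminates because $V\ge0$. The result is a cover of $\cM_d$ by $t$-stable brackets.

\subsection{Bound for the size of a stable bracket}

\begin{lemma}\label{stable}
Every $t$-stable bracket satisfies $V\le2e\,4^p\,W_p(t)/t$.
\end{lemma}

\begin{proof}
Let $E^+$ be the set of $x$ for which passing to $[\lf_x,\uf]$ lowers $V$ by less than $4^{p-1}/t$. Define $E^-$ in the same way from $[\lf,\uf_x]$. These sets are Borel by Fubini's theorem, and they cover the cube by stability. Reversing the order and replacing $f$ by $1-f$ exchanges them and does not affect admissibility. So we may assume $\int_{E^+}g^p\,dQ\ge V/2$.

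For $x\in E^+$ let
$$
G(x)=\{y\ge x:\ s(x)>\lf(y)+g(y)/4\}.
$$
On $G(x)$ we have $0\le\uf-\lf_x\le3g/4$, and therefore $g^p-(\uf-\lf_x)^p\ge g^p/4$. By the definition of $E^+$,
\begin{equation}\label{conflict}
t4^{-p}\int_{G(x)}g^p\,dQ\le1.
\end{equation}

Call $x\in\Pi_t$ eligible if $x\in E^+$ and $\gamma_x\le g(x)/4$. The eligible points form a Poisson process with intensity $d\Lambda=t4^{-p}g^p1_{E^+}\,dQ$. Let $S$ consist of the eligible $x$ for which $G(x)$ contains no other eligible point. The Mecke formula \cite[Theorem 4.1]{LP} and (\ref{conflict}) give
$$
E|S|=\int e^{-\Lambda(G(x))}\,d\Lambda(x)\ge e^{-1}t4^{-p}V/2.
$$

It remains to see that $S$ is admissible. Let $x_1\le\dots\le x_m$ be distinct points of $S$. Then $\gamma_{x_1}\le s(x_1)$. For $i>1$ we have $x_i\notin G(x_{i-1})$, so
$$
s(x_{i-1})\le\lf(x_i)+g(x_i)/4=s(x_i)-g(x_i)/4\le s(x_i)-\gamma_{x_i}.
$$
Summing gives $\sum_i\gamma_{x_i}\le s(x_m)\le1$.
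\end{proof}

Under the hypothesis of Proposition \ref{upper}, the final brackets therefore have size at most $4(2e)^{1/p}\eps/22\le\eps$.

\subsection{Bound for the number of brackets}

We first show that
\begin{equation}\label{growth}
W_p(2^{p+1}t)\ge2W_p(t).
\end{equation}
Take the points of $\Pi_{2^{p+1}t}$ of weight at most $1/2$, double their weights, and divide them at random into two groups. Each group is a copy of the weighted process $\Pi_t$. Choose a largest admissible set in each. With the original weights, a chain receives at most $1/2$ from each set, so their union is admissible. This proves (\ref{growth}).

In particular $W_p(t)\ge ct^{1/(p+1)}$ for $t\ge1$. By Proposition \ref{lower}, $\HB_p(\eps)\ge c/\eps$ for small $\eps$, which justifies the statement $\alpha_Q\ge1$ in the introduction.

A bracket entering stage $j$ is $t_{j+1}$-stable. By Lemma \ref{stable}, the number of successive $t_j$-splits that it can undergo is at most
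$$
\frac{2e\,4^pW_p(t_{j+1})}{t_{j+1}}\cdot\frac{t_j}{4^{p-1}}=16e\,W_p(t_{j+1}).
$$
By (\ref{growth}) and the monotonicity of $W_p$, the final brackets are the leaves of a binary tree of depth at most
$$
16e\sum_{j\ge1}W_p(2^{-j}t)\le32e\lceil p+1\rceil W_p(t).
$$
Since $32e\log2<61$, this completes the proof of Proposition \ref{upper} and Theorem \ref{main}.\qed

\subsection{Proof of Theorem \ref{range}}

For a finite non-atomic measure of total mass $m$, we claim that
\begin{equation}\label{dyadic}
W_p(t)\le\sum_{K=1,2,4,\dots}\min\{2K\,w(tK^{-p}),\ m\,tK^{-p}\}.
\end{equation}
Indeed, the points of weight at most $1/K$ form a Poisson process with intensity $tK^{-p}Q$. The points of an admissible set with weights in $(1/(2K),1/K]$ belong to this process and contain no chain of $2K$ points. Removing minimal elements repeatedly splits them into fewer than $2K$ antichains. This gives (\ref{dyadic}).

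Assume (i) and put $\kappa=1-1/D$. Since $w(t)\le t$, we have $w(t)\le Ct^\kappa$ for all $t>0$. The terms of (\ref{dyadic}) are then at most $\min\{CK^{1-p\kappa}t^\kappa,tK^{-p}\}$. For $t\ge2$ we obtain
$$
W_p(t)\le\begin{cases}
Ct^{D/(D+p)},&p\kappa<1,\\
Ct^\kappa\log t,&p\kappa=1,\\
Ct^\kappa,&p\kappa>1,
\end{cases}
$$
where in the first two cases the sum is split at $K=t^{1/(D+p)}$. In each case, $t=C'\eps^{-p}\Psi_{D,p}(\eps)$ satisfies $W_p(t)\le t(\eps/22)^p$ if $C'$ is large and $\eps$ is small. Proposition \ref{upper} gives (iii).

Assume (iii) and fix $p>D/(D-1)$. If $1_A$ lies in an $\eps$-bracket $[\lf,\uf]$, then $\{\lf>0\}\subset A\subset\{\uf\ge1\}$. The difference between these two sets has measure at most $\eps^p$. This gives (ii).

Assume (ii). Every subset of a finite antichain is its intersection with a Borel upper set. A bracket accounts for at most $2^M$ of these subsets, where $M=|\Pi_t\cap(A^+\setminus A^-)|$. As in Proposition \ref{lower}, $w(t)\log2\le C\delta^{1-D}+t\delta$. Taking $\delta=t^{-1/D}$ gives (i).\qed

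\section{Critical case}

We now prove Theorem \ref{example}. The idea is to add to $\lambda$ one stack of thin layers for each dyadic scale. Different stacks are incomparable, so a monotonic function can climb from $0$ to $1$ in every one of them. The layers are spaced widely enough that antichains remain as small as under $\lambda$. Throughout this section, $d\ge2$ and $\kappa=1-1/d$.

\subsection{Construction}

The \emph{$M$-cells} are the cubes $(z+[0,1)^d)/M$ with $z\in\{0,\dots,M-1\}^d$. Write $|z|=z_1+\dots+z_d$.

For $j\ge50$, let $m=m_j=2^j$, and let $r=r_j$ be the power of two in $[j^4,2j^4)$. Then $r\sqrt m\le m/2$. For $0\le l<\lfloor\sqrt m\rfloor$, \emph{layer $l$} consists of the $m$-cells with $|z|=m/2+lr$. Each layer has between $cm^{d-1}$ and $m^{d-1}$ cells. In each cell of each layer, spread mass $m^{-d}$ uniformly over the $r$ cubes of side $1/(mr)$ along the main diagonal of that cell. Call the resulting measure $\mu_j$. Its total mass is at most $2^{-j/2}$.

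Let $\nu_j$ be the image of $\mu_j$ under the increasing homothety of $[0,1)^d$ onto the cube
$$
\Gamma_j=\Big[\frac1{j+1},\frac1j\Big)\times\Big[1-\frac1j,1-\frac1{j+1}\Big)\times\Big[0,\frac1{j(j+1)}\Big)^{d-2}.
$$
Points in different cubes $\Gamma_j$ are incomparable. The measure $\lambda+\sum_{j\ge50}\nu_j$ has total mass between $1$ and $2$. Let $Q$ be its normalization and $q$ the density of $Q$. Then $q\ge1/2$. The density of $\nu_j$ is at most $Cj^{6d}$ and vanishes outside a subset of $\Gamma_j$ of volume at most $2^{-j/2}$. Hence every power of $q$ is integrable.

\subsection{Bound for antichains}

For a finite absolutely continuous measure $\mu$, let $\omega$ be the size of the largest antichain in a Poisson process with intensity $\mu$, and put $Z(\mu)=\log E2^\omega$. Then $E\omega\le2Z(\mu)$, and $Z(\mu)$ is at most the total mass of $\mu$.

\begin{lemma}\label{grid}
For every integer $M\ge1$,
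$$
Z(\mu)\le M^{d-1}\Big(2+d\max_I Z(\mu|_I)\Big),
$$
where $I$ ranges over the $M$-cells.
\end{lemma}

\begin{proof}
Given an antichain, let $U\subset\{0,\dots,M-1\}^d$ be the upper set generated by the indices of the cells that it meets. All these indices belong to
$$
\partial U=\{z\in U:z-(1,\dots,1)\notin U\},
$$
since otherwise the antichain would contain two comparable points. The set $\partial U$ has at most one element on each line parallel to $(1,\dots,1)$, so $|\partial U|\le dM^{d-1}$. There are at most $4^{M^{d-1}}$ upper sets $U$, because each of the $M^{d-2}$ planar slices is described by a lattice path with $2M$ steps. If $\omega_z$ is the size of the largest antichain in cell $z$, then
$$
2^\omega\le\sum_U\prod_{z\in\partial U}2^{\omega_z}.
$$
The $\omega_z$ are independent, and the lemma follows on taking expectations.
\end{proof}

Using $M=\lceil t^{1/d}\rceil$ for $t\ge1$, and the total mass for $t<1$, we get
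\begin{equation}\label{Zleb}
Z(t\lambda)\le Ct^\kappa,\qquad t>0.
\end{equation}
We claim that, with $C$ independent of $j$ and $t$,
\begin{equation}\label{Zj}
Z(t\mu_j)\le C(t/r)^\kappa+C\min\{t/m,\ m^{d-1}\log(2+tm^{-d})\}.
\end{equation}

Consider the first term of the minimum. Let $M\le m/r$ be a power of two. In each row of $m$-cells inside an $M$-cell, at most one cell in $r$ belongs to a layer. So each $M$-cell has $\mu_j$-mass at most $M^{-d}/r$. If $t\le r$, the case $M=1$ gives $Z(t\mu_j)\le t/r\le(t/r)^\kappa$. If $t>r$, take the largest power of two with $M\le\min\{(t/r)^{1/d},m/r\}$. Lemma \ref{grid} gives
$$
Z(t\mu_j)\le2M^{d-1}+\frac{dt}{rM}\le C(t/r)^\kappa+Ct/m.
$$

For the second term, put $y=tm^{-d}$ and let $I$ be a cell of a layer. Its $r$ diagonal cubes are totally ordered, so an antichain meets at most one of them. Therefore
$$
\exp Z(t\mu_j|_I)\le1+r\big(\exp Z((y/r)\lambda)-1\big).
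$$
For $y\le r$ the right side is at most $1+r(e^{y/r}-1)\le1+2y$. For $y>r$ it is at most $y\exp(C(y/r)^\kappa)$ by (\ref{Zleb}). In both cases
$$
Z(t\mu_j|_I)\le\log(1+2y)+C(y/r)^\kappa.
$$
Apply Lemma \ref{grid} with $M=m$, and note that $m^{d-1}y^\kappa=t^\kappa$. This proves (\ref{Zj}).

We now sum over $j$. Since $\kappa\ge1/2$, we have $\sum_jr_j^{-\kappa}\le\sum_jj^{-2}<\infty$. Since $m_j=2^j$,
$$
\sum_{m_j>t^{1/d}}\frac{t}{m_j}+\sum_{m_j\le t^{1/d}}m_j^{d-1}\log(2+tm_j^{-d})\le Ct^\kappa.
$$
Also $Z(t\nu_j)=Z(t\mu_j)$. By (\ref{Zleb}), (\ref{Zj}) and subadditivity, $Q$ satisfies $w(t)\le Ct^{1-1/d}$. The upper bounds in Theorem \ref{example} follow from Theorem \ref{range}.

\subsection{Proof of the lower bound in Theorem \ref{example}}

For $p\ne d/(d-1)$, the lower bound follows from (\ref{GW}), because $q\ge1/2$. Let $p=d/(d-1)$, and let $L$ be a large integer. For the indices $j$ with $L-L/(2d)\le j\le L$, put
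$$
k_j=2^{(L-j)(d-1)}.
$$
Then $k_j\le2^{j/2}$, so $\mu_j$ has at least $k_j$ layers. We transfer cells and layers to $\Gamma_j$ by the homothety, and call a cell \emph{active} if it lies in one of the layers $0,\dots,k_j-1$. Each of these $j$ contributes $\asymp k_jm_j^{d-1}=2^{L(d-1)}$ active cells. Their total number is therefore
\begin{equation}\label{R}
R\asymp L\,2^{L(d-1)}.
\end{equation}

Let $\sigma$ assign a bit $\sigma_I$ to each active cell $I$. On the cell of $\Gamma_j$ with index $z$, define
$$
f_\sigma=\frac1{k_j}\#\{0\le l<k_j:\ m_j/2+lr_j<|z|\},
$$
and add $\sigma_I/k_j$ if this cell is an active cell $I$. Let $\Gamma$ be the union of the cubes $\Gamma_j$ in use. Outside $\Gamma$, put $f_\sigma=1$ at points that lie above some point of $\Gamma$, and $f_\sigma=0$ elsewhere.

We check that $f_\sigma\in\cM_d$. Suppose $x\le y$ lie in different cells of one $\Gamma_j$. Then $|z|$ is strictly larger for $y$. So the count in the definition does not decrease, and it increases by at least one if the cell of $x$ is active. Thus $f_\sigma$ is monotonic on each $\Gamma_j$, with values in $[0,1]$. Different cubes are incomparable, and a point lying between two points of $\Gamma$ belongs to $\Gamma$. Hence the extension outside $\Gamma$ is monotonic too.

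An active cell in $\Gamma_j$ has $Q$-measure between $m_j^{-d}/2$ and $2m_j^{-d}$. Because $(d-1)p=d$, we have $k_j^{-p}m_j^{-d}=2^{-Ld}$ for every $j$. Consequently
\begin{equation}\label{cube}
\tfrac12\,2^{-Ld}|\sigma-\tau|\le\|f_\sigma-f_\tau\|_p^p\le2\cdot2^{-Ld}|\sigma-\tau|.
\end{equation}
By Lemma \ref{VG} and (\ref{R}), at the radius $\eps=c(L2^{-L})^{(d-1)/d}$ we have
$$
H_p(\eps)\ge R/8\asymp L2^{L(d-1)}\asymp\eps^{-d}(\log1/\eps)^d.
$$
Consecutive radii have bounded ratios, so the bound extends to all small $\eps$.\qed

\begin{remark}\label{gap}
Let $T$ be the class of indicators of Borel upper sets, so that $\cM_d$ lies in the closed convex hull of $T$. By Theorem \ref{range}(ii), our measure satisfies $\log N(\eps,T,\|\cdot\|_p)=O(\eps^{-d})$ at $p=d/(d-1)$. The proof of \cite[Theorem 4.1]{GW} infers from this estimate alone that $H_p(\eps)=O(\eps^{-d})$ when $d>2$. Theorem \ref{example} shows that the inference fails. The reason is that in $L^p$, $1<p\le2$, the theorem of \cite{CKP} preserves an entropy exponent under convex hulls only when it exceeds $p/(p-1)$. Here the two numbers are equal, which is the case studied in \cite{CS}.
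\end{remark}

\section{Possible exponents}

We prove Theorem \ref{class}. That (iii) implies (i) is immediate.

\subsection{Necessity}

Let $\alpha=\alpha_Q$ be finite, and let $\rho=\limsup_{t\to\infty}\log w(t)/\log t$. For $\alpha'>\alpha(p)$, Proposition \ref{lower} with $\eps=t^{-1/(\alpha'+p)}$ gives $w(t)=O(t^{\alpha'/(\alpha'+p)})$. Hence $\rho\le\alpha(p)/(\alpha(p)+p)$. We may thus write $\rho=1-1/D$ with $1\le D<\infty$. Applying Theorem \ref{range} with every $D'>D$, we get
$$
(D-1)p\le\alpha(p)\le\max\{D,(D-1)p\}.
$$
If $D=1$, then $\alpha\equiv1$. Otherwise $\alpha(p)=(D-1)p$ for $p\ge D/(D-1)$.

The function $\beta$ is non-decreasing because the norms increase with $p$. To prove concavity, let $\theta=(1-u)\theta_0+u\theta_1$ and $0<b_i<\beta(\theta_i)$. For large $n$ and $i=0,1$, there is a cover by at most $e^n$ brackets of size $n^{-b_i}$ in $L^{1/\theta_i}(Q)$. Their pairwise intersections form a cover by at most $e^{2n}$ brackets. By H\"older's inequality, these have size at most $n^{-(1-u)b_0-ub_1}$ in $L^{1/\theta}(Q)$. So $\beta(\theta)\ge(1-u)b_0+ub_1$, and (ii) follows.

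\subsection{Construction}

Assume (ii). If $\alpha\equiv1$, take the uniform distribution on the main diagonal, which reduces the problem to $d=1$. Otherwise $\beta$ is the infimum of its supporting lines $b+a\theta$ at the rational points of $(0,1)$, one line being chosen at each point. These lines satisfy $0\le b\le1$ and $0\le a\le1/(D-1)$. Number them $0,1,2,\dots$, and let $(a_j,b_j)$ be line $i$ when $j$ is an odd multiple of $2^i$. Put
$$
k_j=\lceil2^{jb_j}\rceil,\qquad v_j=\lceil2^{j(1-b_j)}\rceil,\qquad
\pi_j=c_0\,2^{-j(1+a_j)-\sqrt j}.
$$
Since $k_jv_j\pi_j\le4c_02^{-\sqrt j}$, we can choose $c_0$ so that $\sum_{j\ge1}k_jv_j\pi_j=1$.

Place squares of sides $k_jv_j\pi_j$, called blocks, in order along the main diagonal of $[0,1]^2$. Along the main diagonal of block $j$ place $k_j$ squares of side $v_j\pi_j$, called layers. Along the anti-diagonal of each layer place $v_j$ squares of side $\pi_j$. On the open main diagonal of each of these last squares spread mass $\pi_j$ uniformly. The resulting measure $Q$ has uniform marginals. It is carried by segments, each of which is a chain, and distinct segments in one layer are incomparable.

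Fix $p=1/\theta$. Assign the value $(l+\sigma_I)/k_j$ to each segment $I$ in layer $l$ of block $j$, where $0\le l<k_j$ and $\sigma_I\in\{0,1\}$. Assign $0$ on earlier blocks and $1$ on later ones. Each assignment extends to a member of $\cM_2$. Lemma \ref{VG}, with $R=k_jv_j\ge2^j$ and $\eta=\pi_jk_j^{-p}$, gives
$$
H_p\big(c\,2^{-j(b_j+a_j\theta)-\sqrt j}\big)\ge2^j/8.
$$
Every line recurs along an arithmetic progression of indices $j$. Hence $H_p(\eps)\ge\eps^{-1/(b+a\theta)+o(1)}$ for each line, and so $H_p(\eps)\ge\eps^{-\alpha(p)+o(1)}$.

\subsection{The matching upper bound}

Put
$$
\kappa=\frac{\alpha(p)}{\alpha(p)+p}=\frac{\theta}{\theta+\beta(\theta)},\qquad
\xi=\max\{0,1-p\kappa\},\qquad\theta_c=1-\frac1D.
$$
From $\alpha\ge1$ we get $\kappa\ge1/(p+1)$, so $\xi\le\kappa$. Concavity gives $\beta(\theta)\le\theta/(D-1)$, so $\kappa\ge\theta_c$.

Consider the restriction of $Q$ to block $j$, and drop the subscript $j$. An antichain lies in one layer and has at most one point on each segment. Therefore $w(n)\le v$ and $2^{w(n)}\le k\exp(nv\pi)$, which give
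$$
w(n)\le\min\{v,2nv\pi\}+j.
$$
With $n=tK^{-p}$ and $z=n\pi$, the $K$th term of (\ref{dyadic}) is thus at most
\begin{equation}\label{term}
4v\min\{K,Kz,kz\}+2j\min\{K,n\}.
\end{equation}
Bounding each minimum by a weighted geometric mean, we have $\min\{K,n\}\le t^{1/(p+1)}$ and
$$
v\min\{K,Kz,kz\}\le vK^{1-\kappa}(Kz)^{\kappa-\xi}(kz)^\xi
\le vk^\xi\pi^\kappa t^\kappa
\le C\,2^{j[1-b+b\xi-\kappa(1+a)]}\,t^\kappa.
$$
The expression in square brackets is not positive. If $\xi=0$, this holds because
$$
b+\kappa(1+a)\ge\theta_c+b+a\theta_c\ge\theta_c+\beta(\theta_c)=1.
$$
If $\xi>0$, the expression equals
$$
1-\kappa(1+a+bp)=1-\frac{\theta+b+a\theta}{\theta+\beta(\theta)}\le0.
$$

So for $t\ge2$, (\ref{term}) is at most $Cjt^\kappa$. The terms of (\ref{dyadic}) with $K>t$ sum to at most $2$. Hence block $j$ contributes at most $Cjt^\kappa\log t$ to $W_p(t)$. The blocks with $j>(\log_2t)^2$ together contain $O(\log t)$ points of $\Pi_t$ on average. It follows that $W_p(t)\le Ct^\kappa(\log t)^5$. Since $p\kappa/(1-\kappa)=\alpha(p)$, Proposition \ref{upper} gives $\HB_p(\eps)\le\eps^{-\alpha(p)+o(1)}$. This proves (iii).\qed

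\section{Rates of convergence for block decreasing densities}

Let $d=2$ and $B\ge2$. Let $\cP_B$ be the class of Borel probability densities with respect to $Q$ that are bounded by $B$ and non-increasing in each variable. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2dQ$, and let $\widehat f_n$ be an MLE over $\cP_B$ based on $n$ independent observations with density $f\in\cP_B$.

For $Q=\lambda$, \cite[Proposition 5.1]{GW} gives $h(\widehat f_n,f)=O_p(n^{-1/4}\log n)$. Reduction to level sets, a method used by Han \cite{H} and by Kur, Dagan and Rakhlin \cite{KDR}, replaces $\log n$ by its square root for every $Q$ that satisfies the same entropy bounds. Our example shows that over this family of measures no estimator can do better.

\begin{proposition}
If $Q$ is non-atomic and $w(t)=O(t^{1/2})$, then for $n\ge2$,
$$
\sup_{f\in\cP_B}E_fh^2(\widehat f_n,f)\le Cn^{-1/2}\log n.
$$
For the measure of Theorem \ref{example} with $d=2$, and all large $n$,
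$$
\inf_{\widetilde f_n}\sup_{f\in\cP_B}E_fh^2(\widetilde f_n,f)\ge cn^{-1/2}\log n,
$$
where the infimum is over all estimators.
\end{proposition}

\begin{proof}
Let $dP=f\,dQ$, let $\PP_n$ be the empirical measure, and put $g=(\widehat f_n+f)/2$. Concavity of the logarithm gives $\PP_n\log(g/f)\ge0$. Hence
$$
h^2(\widehat f_n,f)\le16h^2(g,f)\le16P\log(f/g)\le16(\PP_n-P)\log(g/f).
$$
On $\{f>0\}$ we have
$$
\log(g/f)=\int_0^B\big(1_{\{f\le s\}}-1_{\{g\le s\}}\big)\frac{ds}s.
$$
Both sets in the integrand are upper sets contained in $F_s=\{f\le2s\}$. Let $\Delta(s)$ be the supremum of $|(\PP_n-P)(A)|$ over Borel upper sets $A\subset F_s$. It increases with $s$, so
\begin{equation}\label{hell}
h^2(\widehat f_n,f)\le32\sum_{k\ge0}\Delta(B2^{-k}).
\end{equation}

We show that $E\Delta(s)\le C\sqrt{s/n}\log(2+ns)$, using outer expectation if necessary. If $ns<1$, this follows from $E\Delta(s)\le2P(F_s)\le4s$. Let $ns\ge1$. On $F_s$ we have $P\le2sQ$. By Theorem \ref{range}(ii), for each $i\ge0$ every $A$ in question lies in one of at most $\exp(C2^i)$ brackets $[A_i^-,A_i^+]$ with $P(A_i^+\setminus A_i^-)\le2s2^{-i}$. For $i=0$ we take $[\emptyset,F_s]$. Let $I$ be the largest integer with $2^I\le\sqrt{ns}$. Then
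$$
|(\PP_n-P)(A)|\le\sum_{i=1}^I\big|(\PP_n-P)(1_{A_i^-}-1_{A_{i-1}^-})\big|
+\big|(\PP_n-P)(A_I^+\setminus A_I^-)\big|+2s2^{-I}.
$$
For at most $e^u$ functions, $u\ge1$, that are bounded by $1$ and have second moments at most $v$, Bernstein's inequality bounds the expected maximum of $|\PP_n-P|$ by $C(\sqrt{uv/n}+u/n)$; see \cite[Lemmas 2.2.9 and 2.2.10]{VW}. At level $i$ we take $u=C2^i$ and $v=6s2^{-i}$. Each of the $I+2$ terms then has expected maximum at most $C\sqrt{s/n}$. This proves the bound on $E\Delta(s)$, and (\ref{hell}) gives the first assertion.

For the second, take the functions $f_\sigma$ of Section 4.3 with $d=p=2$, and put
$$
g_\sigma=(2-f_\sigma)/c_\sigma,\qquad c_\sigma=\int(2-f_\sigma)\,dQ\in[1,2].
$$
These densities belong to $\cP_B$ and take values in $[1/2,2]$. Clearly $\|g_\sigma-g_\tau\|_2\le3\|f_\sigma-f_\tau\|_2$. All the $f_\sigma$ vanish on $\{x_2<1/2\}$, which has $Q$-measure at least $1/4$. So $|c_\sigma-c_\tau|\le4\|g_\sigma-g_\tau\|_2$, and hence $\|f_\sigma-f_\tau\|_2\le10\|g_\sigma-g_\tau\|_2$. By (\ref{cube}), both $h^2(g_\sigma,g_\tau)$ and the Kullback--Leibler divergence between $g_\sigma$ and $g_\tau$ are $\asymp4^{-L}|\sigma-\tau|$.

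Restrict $\sigma$ to the separated set in Lemma \ref{VG}. Let $L$ be the least integer with $4^L\ge C'n$, where $C'$ is so large that the divergences between the $n$-fold products are at most $R/32$. By Fano's inequality, every rule for identifying $\sigma$ has maximal error probability at least
$$
1-\frac{R/32+\log2}{R/8}\ge\frac12
$$
for large $n$. Applying this to the rule that selects the $g_\sigma$ nearest to $\widetilde f_n$, and using (\ref{R}), we find that the maximal risk is at least $c4^{-L}R\asymp L2^{-L}\asymp n^{-1/2}\log n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Br} G. Brightwell. Random $k$-dimensional orders: width and number of linear extensions. \emph{Order} 9 (1992), 333--342.

\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60 (1999), 871--896.

\bibitem{CS} J. Creutzig and I. Steinwart. Metric entropy of convex hulls in type $p$ spaces---the critical case. \emph{Proc. Amer. Math. Soc.} 130 (2002), 733--743.

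\bibitem{G} F. Gao. Metric entropy of convex hulls. \emph{Israel J. Math.} 123 (2001), 359--364.

\bibitem{GW} F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.} 98 (2007), 1751--1764. Our references are to the version arXiv:math/0512641.

\bibitem{H} Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49 (2021), 2642--2671.

\bibitem{HZG} A. Henzi, J. F. Ziegel and T. Gneiting. Isotonic distributional regression. \emph{J. R. Stat. Soc. Ser. B} 83 (2021), 963--993.

\bibitem{KW} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41 (1982), 167--172.

\bibitem{KDR} G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315 (2019).

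\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{LS} N. Linial and M. Saks. Searching ordered structures. \emph{J. Algorithms} 6 (1985), 86--103.

\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164 (2006), 603--648.

\bibitem{St} J. M. Steele. Empirical discrepancies and subadditive processes. \emph{Ann. Probab.} 6 (1978), 118--127.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
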